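# Can More Feedback Hurt Users in Online Platforms?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that collects more reactions from its users expects to serve them better. We ask whether a learning algorithm can guarantee this. We use the probabilistic feedback model of Dai, Flanigan, Haghtalab, Jagadeesan and Podimata, in which arm $i$ of a $K$-armed bandit reveals its loss with an unknown probability $f_i$. The *harm* of an algorithm is the largest increase in regret that raising these probabilities can cause on a fixed instance. For stochastic losses, we determine the optimal $T$-round regret at every level of harm, up to logarithmic factors. Zero harm is achievable, and it raises the optimal regret from $\sqrt{T\sum_i 1/f_i}$ to $\sqrt{TK/\min_i f_i}$. With many arms, every algorithm that attains the first rate has nearly linear harm. For adversarial losses, zero harm forces linear regret, yet any harm $h\in(0,1]$ is achievable with regret $O(\sqrt{TK\ln(KT/h)/\min_i f_i})$.

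## 1 Introduction

Users react to some content often and to other content rarely. Dai et al. (2024) model this as a multi-armed bandit in which each arm has its own feedback rate. They track three quantities: the regret, each arm's *arm pull count* (APC), and its *feedback observation count* (FOC). They study when APC and FOC are monotone in the feedback rates.

For regret, the quantity that measures user welfare, they prove upper bounds that improve as the rates increase. A falling upper bound does not say that any particular user is better off. This leads to our question: *Can a no-regret algorithm guarantee that more feedback never hurts the user, and what does the guarantee cost?*

**Example 1 (A new reaction button).** A platform makes it easier to react to posts. Feedback rates rise, while the content, the user's tastes and the algorithm stay the same. The platform would like to know that the user's expected utility has not fallen.

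**Example 2 (Learning more about the better item).** The transformation $\mathrm{BB}_{\rm Pull}$ of Dai et al. repeats an arm until it returns feedback, and an arm's APC is then non-increasing in its rate (their Theorem 3.4). With two arms, raising the rate of the better arm therefore never lowers the regret. It can raise it: if that arm is tried first and never returns feedback, the regret is zero.

### 1.1 Our contributions

We define the *harm* of an algorithm (Definition 1) and study its trade-off with regret. Write $f_{\min}=\min_i f_i$ and $H=\sum_i1/f_i$. Table 1 summarizes the results. None of our algorithms needs any knowledge of the rates.

1. Zero harm is incompatible with APC monotonicity in either direction, unless regret is linear (Section 2.2). It is compatible with positive FOC monotonicity (Section 3.1).
2. For stochastic losses and every harm budget $h\ge0$, we identify the optimal regret $\Phi_h(f)$ up to logarithmic factors (Sections 4.1 and 4.2). Dai et al. improved the dependence on the rates from $K/f_{\min}$ to $H$. For guarantees that do not depend on the labels of the arms, zero harm rules out exactly this improvement.
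3. For adversarial losses, zero harm is impossible. We give an algorithm with arbitrarily small harm whose regret matches the stochastic lower bound up to a logarithmic factor (Section 4.3).

| Algorithm | Losses | Harm | Regret | Result |
|---|---|---|---|---|
| Any | stochastic | $\le h$ | $\Omega(\Phi_h(f))$ | Thm. 4.1 |
| $\mathrm{BB}_{\rm Wait}$(Reset-AAE) | stochastic | $0$ | $O\big(\sqrt{TK\ln(K/f_{\min})/f_{\min}}\big)$ | Thm. 4.3 |
| The same, with catch-up rounds | stochastic | $\le h$ | $O(\Phi_h(f)\ln^2(KT))$ | Thm. 4.3 |
| Any | adversarial | $\le h\le1$ | $\Omega\big(\min\{T,\sqrt{T\ln(T/h)}\}\big)$ | Thm. 4.4 |
| Tower | adversarial | $\le h\le1$ | $O\big(\sqrt{TK\ln(KT/h)/f_{\min}}\big)$ | Thm. 4.5 |

*Table 1. The function $\Phi_h$ is defined in (1). The first lower bound is for the worst assignment of the rates $f$ to the arms.*

### 1.2 Related work

**Probabilistic feedback.** Esposito et al. (2022) study stochastic feedback graphs, and their bounds give regret $\tilde O(\sqrt{TK/f_{\min}})$ in this model. Dai et al. (2024) obtain $\tilde O(\sqrt{TH})$ for stochastic and adversarial losses. Neither paper compares the regret of one algorithm on one instance across rates. Our coupling in Appendix B.1 follows the one that Dai et al. use for $\mathrm{BB}_{\rm Pull}$.

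**Monotone learning.** Bousquet et al. (2022) construct classifiers whose risk never increases with the sample size. Mansour et al. (2018) consider bandit algorithms whose Bayesian expected reward increases with time, including elimination with resets, on which our Reset-AAE is based. Rules whose expected payoff improves at every step are called *absolutely expedient* (see Börgers et al., 2004). Monotonicity in advertisers' bids (Slivkins, 2011) is a different constraint.

**Safety against a baseline.** With full information, one can combine constant regret to a baseline with small regret to the best action (Even-Dar et al., 2008; Kapralov and Panigrahy, 2011). Müller et al. (2025) achieve this for bandits with a fully mixed baseline. They also prove a lower bound by limiting how often a slightly worse arm may be explored, an idea that Theorem 4.1 shares. These works protect one given baseline. Small harm requires an algorithm to be safe against its own adaptive behavior at every smaller vector of rates.

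**Tools.** Tower uses the D-Prod update of Even-Dar et al. (2008). Repeatedly replacing each expert by an improved version of itself resembles the bootstrapping of Peng and Zhang (2023). Our feedback filter rests on Burke's theorem in discrete time (Hsu and Burke, 1976). We prove the versions that we need.

## 2 Model & Preliminaries

There are $K\ge2$ arms and a known horizon $T$. In round $t$ the algorithm pulls an arm $i_t$ and incurs a loss $\ell_{i_t,t}\in[0,1]$. It observes this loss with probability $f_{i_t}$, independently of everything else. The vector $f\in[0,1]^K$ is fixed and unknown.

The loss process $\mathcal L$ is *adversarial* if it is an arbitrary sequence fixed in advance. It is *stochastic* if the losses of arm $i$ are i.i.d. with mean $\mu_i$. The *gap* of arm $i$ is then $\mu_i-\min_j\mu_j$. The regret is
$$R(\mathcal L,f)=\mathbb E\sum_t\ell_{i_t,t}-\min_j\mathbb E\sum_t\ell_{j,t}.$$

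$\mathrm{APC}_i$ and $\mathrm{FOC}_i$ are the expected numbers of pulls and observations of arm $i$, so $\mathrm{FOC}_i=f_i\,\mathrm{APC}_i$. An algorithm is *positive (negative) monotone* in one of these measures if raising $f_i$ alone never decreases (increases) that measure for arm $i$.

### 2.1 Measuring the harm done by feedback

**Definition 1 (Harm).** The harm of an algorithm is
$$\sup_{\mathcal L}\ \sup_{f\le\tilde f}\ \big[R(\mathcal L,\tilde f)-R(\mathcal L,f)\big],$$
where $f\le\tilde f$ holds coordinatewise. We speak of *stochastic* or *adversarial* harm according to the range of $\mathcal L$.

The benchmark cancels in the difference, so harm is an increase in the user's expected total loss. By averaging, stochastic harm is at most adversarial harm.

For $f\in(0,1]^K$ and $\theta>0$, let $H_\theta=\sum_{i:f_i<\theta}1/f_i$. With the convention $0/0=0$, define
$$\Phi_h(f)=\min\left\{T,\ \sqrt{TH}+\inf_{0<\theta\le1}\left[\sqrt{\frac{TK}{\theta}}+\frac{TH_\theta}{h}\right]\right\}.\tag{1}$$
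For $h\le\sqrt{T/K}$, this is of order $\min\{T,\sqrt{TK/f_{\min}}\}$. For $h\ge\sqrt{TH}$, it is of order $\min\{T,\sqrt{TH}\}$.

### 2.2 Harm and feedback monotonicity

The conflict in Example 2 affects every APC-monotone algorithm.

**Proposition 2.1.** *Let an algorithm be positive or negative monotone in APC on stochastic instances. Let $R$ bound its regret on all stochastic instances at $f=\mathbf 1$.*

1. *If its stochastic harm is zero, then $R\ge T/4$.*
2. *If $R\le T/64$, its stochastic harm is at least $T/(80R)-16R^2/T$.*

The proof is in Appendix A. Zero harm lets additional feedback move pulls only toward the better arms, while APC monotonicity moves them in a direction that ignores the losses.

## 3 Algorithmic Transformations and Implications for Harm

We give two black-box transformations. The first lets the rates affect only the speed of learning. The second hides the rates from the learner. Proofs are in Appendix B.

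### 3.1 $\mathrm{BB}_{\rm Wait}$: Transformation for zero harm and positive FOC

A *request rule* works in steps $s=1,2,\dots$. In step $s$ it announces a distribution $p_s$ over arms and a nonzero vector of sample sizes $(m_{s,i})_i$, supported within the support of $p_s$. It then receives $m_{s,i}$ fresh samples from each arm $i$. The rule is *expedient* if $\langle p_s,\mu\rangle$ is a supermartingale on every stochastic instance, with respect to the rule's history through announcement $s$.

> **Algorithm 1: $\mathrm{BB}_{\rm Wait}(\mathrm{Alg})$, with constants $\gamma_s\in[0,1/2]$.** For $s=1,2,\dots$, until time runs out:
> 1. Get $p_s$ and $(m_{s,i})_i$ from Alg.
> 2. Repeat until every arm $i$ has returned feedback $m_{s,i}$ times in this step. With probability $1-\gamma_s$, pull an arm drawn from $p_s$ (a *regular* round). Otherwise, pull the lowest-indexed arm whose request is unfilled (a *catch-up* round).
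> 3. Give Alg the first $m_{s,i}$ observations of each arm $i$ from this step.

Let $S_t$ be the step in progress in round $t$. Let $d_s$ be the largest difference between the means of two arms in the support of $p_s$.

**Theorem 3.1 (Harm of $\mathrm{BB}_{\rm Wait}$).** *If Alg is expedient, the stochastic harm of $\mathrm{BB}_{\rm Wait}(\mathrm{Alg})$ is at most*
$$2\sup_{\mathcal L,f}\ \mathbb E\sum_{t\le T}\gamma_{S_t}d_{S_t}.$$
*If all $\gamma_s=0$, the stochastic harm is zero and the algorithm is positive monotone in FOC.*

Without catch-up rounds, the algorithm keeps playing $p_s$ while it waits. More feedback then only advances it along a sequence of distributions that improve in expectation.

### 3.2 $\mathrm{BB}_{\rm Queue}$: Transformation for a known feedback rate

If $f_i$ were known, we could reduce it to a chosen rate $c$ by keeping each observation with probability $c/f_i$. A queue does the same without knowing $f_i$.

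> **Algorithm 2: $\mathrm{BB}_{\rm Queue}(\mathrm{Alg},c,u)$.**
> 1. Keep a queue of tokens for each arm, initially empty.
> 2. At each pull of arm $i$, first add a token to its queue with probability $c$. If the pull returns feedback and the queue is nonempty, remove a token and *accept* the observation.
> 3. Pull uniformly at random for $u$ rounds. Then run Alg, showing it only the accepted observations of its own pulls.

**Theorem 3.2.** *If $0<4c\le f_{\min}$, the run of Alg is within total variation distance $Ke^{-cu/K}$ of its run at rates $(c,\dots,c)$.*

The transformation $\mathrm{BB}_{\rm Divide}$ of Dai et al. hides the rates by spending order $\ln T/f_{\min}$ rounds on each observation. The queue pays its logarithm only once, in the first $u$ rounds.

## 4 Finer-Grained Analyses of Harm and Regret

We first prove a lower bound and then give algorithms that match it. Full proofs are in Appendix C.

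### 4.1 The price of small harm

**Theorem 4.1.** *Let an algorithm have stochastic harm at most $h$, and let $f\in(0,1]^K$. On some Bernoulli instance whose rates are a permutation of $f$, its regret is at least $\Phi_h(f)/210$. This holds even if the algorithm is told the rates.*

With no feedback, an algorithm gives each arm a share of the pulls that does not depend on the losses. Low regret forces it to exceed this share on arms with low rates. When those arms are slightly worse than the others, the additional pulls count as harm.

**Corollary 4.2.** *Suppose an algorithm has regret at most $C\sqrt{TH}$ on every stochastic instance. If $K>2560C^2$ and $T\ge8192C^2K$, its stochastic harm is at least $T/(20480C^2)$.*

For example, Theorem 4.1 of Dai et al. gives regret $O(\sqrt{TH\ln T})$. In the range of the corollary, this guarantee forces harm $\Omega(T/\ln T)$.

### 4.2 Matching guarantees for stochastic losses

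*Reset-AAE* is the following request rule. Start with $A_1=[K]$. In step $s$, let $p_s$ be uniform on $A_s$, and request from each arm in $A_s$
$$m_s=\lceil2\cdot4^s\lambda_s\rceil\ \text{ samples, where }\ \lambda_s=\ln\big(2K(1+T4^{-s})\big).$$
Replace each sample $\ell$ by an independent Bernoulli variable with mean $\ell$. Let $A_{s+1}$ consist of the arms of $A_s$ whose empirical mean *in this step* is within $2^{-s}$ of the smallest.

**Theorem 4.3.** *Let $h\ge0$ and $\gamma_s=\min\{1/2,\,2^sh/(40T)\}$. Then $\mathrm{BB}_{\rm Wait}$(Reset-AAE) has stochastic harm at most $h$. On every stochastic instance and for every $\theta\in(0,1]$, its regret is*
$$O\left(\sqrt{TM\ln M}+\ln^2(KT)\,\frac{TH_\theta}{h}\right),\qquad M=\frac K\theta+H_\theta.$$
*In particular, its regret is $O(\Phi_h(f)\ln^2(KT))$.*

Taking $h=0$ and $\theta=f_{\min}$ gives the second row of Table 1. For $h>0$, catch-up rounds become more frequent as the surviving arms become closer, because it then costs less to favor one of them.

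### 4.3 Small harm for adversarial losses

Zero harm is no longer possible when losses are adversarial.

**Theorem 4.4.** *Suppose that at some rates $f$, an algorithm has regret at most $R$ on every loss sequence, where $\sqrt T\le R\le T/8$. Then its adversarial harm is at least $(T/2)^{1/3}e^{-150R^2/T}$.*

We now give an algorithm whose harm does decay exponentially in $R^2/T$.

**High-level approach.** Tower maintains $K$ strategies on each of the levels $0,\dots,n$. Level 0 consists of the arms. Strategy $j$ on level $k$ mixes the strategies on level $k-1$. It is essentially never worse than strategy $j$ on that level, and its loss is within $O(2^{-k}T)$ of the best strategy there.

Each level receives data at a prescribed rate and starts at a prescribed time. Its behavior therefore depends on neither $f$ nor $n$. More feedback only allows a taller tower, which moves play to better levels.

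Fix $h\in(0,1]$ and set
$$\Lambda=\ln\frac{100KT^2}{h},\qquad r_k=\frac{4^kK\Lambda}{T},\qquad c_n=\sum_{k=0}^nr_k,\qquad u_n=\lceil4^{-n}T\rceil.$$
Let $n_{\max}$ be the largest $n\ge1$ with $c_n\le1$, or $0$ if there is none.

Strategy $j$ on level $k\ge1$ has weights $W^k_j(b)$ for $b\in[K]$. Initially $W^k_j(j)=1$, and its other weights are $e^{-\Lambda}$. Let $q^k_j$ be the normalized weights. In round $t$, the strategies are the following distributions over arms:
$$\sigma^0_j=e_j,\qquad\sigma^k_j=\begin{cases}\sigma^{k-1}_j&\text{if }t\le2u_k,\\ \sum_bq^k_j(b)\,\sigma^{k-1}_b&\text{if }t>2u_k.\end{cases}$$

> **Algorithm 3: Tower$(h)$.**
>
> **Phase 1.** Pull uniformly at random. For $n=n_{\max},\dots,1$, test after round $u_n$ whether every arm has returned feedback at least $20\Lambda$ times. The first $n$ that passes is the *height*. If none passes, the height is $0$ and play remains uniform to the end.
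>
> **Phase 2.** Start the queues of Algorithm 2 with $c=c_n$. Pull uniformly at random in rounds $u_n+1,\dots,2u_n$.
>
> **Phase 3.** In each round $t>2u_n$:
> 1. Draw $k\in\{0,\dots,n\}$ with probability $r_k/c_n$, draw $j$ uniformly, and pull $i_t\sim\sigma^k_j$.
> 2. If the observation is accepted, $k<n$, and $t>2u_{k+1}$, set $z=\ell_{i_t,t}\,e_j$. For all $a,b$, multiply $W^{k+1}_a(b)$ by $1+2^{-(k+1)}(z_a-z_b)$.

**Theorem 4.5.** *Tower$(h)$ has adversarial harm at most $h$. On every loss sequence, its regret is $O\big(\sqrt{TK\ln(KT/h)/f_{\min}}\big)$.*

By Theorem 4.1, the dependence on $T$, $K$ and $f_{\min}$ is optimal up to the logarithm. By Theorem 4.4, the logarithm is also necessary when $K$ and $f$ are fixed.

Tower also has a consequence for ordinary bandits. For a baseline that gives each arm probability at least $\alpha$, Müller et al. (2025) obtain regret $1$ to the baseline and $\tilde O(\sqrt T/\alpha)$ to the best arm. Their lower bound is of order $\sqrt{T/\alpha}$ for large $T$. We match it up to a logarithm for oblivious losses.

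**Corollary 4.6.** *For every such baseline, some bandit algorithm has expected regret at most $1$ to the baseline and $O(\sqrt{(T/\alpha)\ln(T/\alpha)})$ to the best arm, on every fixed loss sequence.*

## 5 Discussion

A platform can guarantee that more feedback never hurts, exactly for stochastic losses and to any desired accuracy for adversarial losses. To do so, it must stop giving extra exposure to content merely because that content draws few reactions. One item with a low rate then costs as much, in worst-case regret, as if every item had that rate.

Two questions remain. We have not closed the logarithmic gaps. We also do not know whether $\Phi_h$ is attainable for adversarial losses when $h$ exceeds $\sqrt{T/K}$, since the catch-up rounds of Theorem 4.3 rely on fixed means.

## A Supplemental Materials for Section 2

We begin with a standard change-of-measure bound.

**Lemma A.1.** *Suppose that at rates $f$ the regret is at most $R\le T/64$ on all Bernoulli instances, and let $\delta=8R/T$. Consider a Bernoulli instance whose means take exactly the two values $\frac12-\delta$ and $\frac12$. Every arm $i$ of mean $\frac12$ satisfies $f_i\,\mathrm{APC}_i\ge1/(10\delta^2)$.*

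*Proof.* On this instance $\mathrm{APC}_i\le R/\delta=T/8$. If we lower $\mu_i$ to $\frac12-2\delta$, then $\mathrm{APC}_i\ge7T/8$. The two laws of the history are thus at total variation distance at least $3/4$. Pinsker's inequality and the chain rule give
$$\frac98\le f_i\,\mathrm{APC}_i\cdot\Big(-\frac12\ln(1-16\delta^2)\Big)\le f_i\,\mathrm{APC}_i\cdot\frac{32\delta^2}3,$$
where we used $\delta\le1/8$. ∎

**Proof of Proposition 2.1.** We use Bernoulli losses and compare the rates $\mathbf 1$ with $(0,1,\dots,1)$. Let $N_0$ be $\mathrm{APC}_1$ at the latter rates. It does not depend on $\mu_1$.

*Part 1.* Give arm 1 mean $\frac12+x$ and all other arms mean $\frac12$. Let $N(x)$ be $\mathrm{APC}_1$ at rates $\mathbf 1$, which is a polynomial in $x$. Zero harm gives $x(N(x)-N_0)\le0$ on $[-\frac12,\frac12]$. Monotonicity says that $N(x)-N_0$ does not change sign there. Hence $N-N_0$ vanishes on half of the interval, and so identically. The regrets at $x=\pm\frac12$ are $N_0/2$ and $(T-N_0)/2$, and one of them is at least $T/4$.

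*Part 2.* Let $\delta=8R/T$. In the positive case, give arms $2,\dots,K$ mean $\frac12-\delta$. Taking $\mu_1=1$ and using monotonicity shows that $N_0\le2R$. At $\mu_1=\frac12$ and rates $\mathbf 1$, Lemma A.1 gives $\mathrm{APC}_1\ge1/(10\delta^2)$.

In the negative case, give arms $2,\dots,K$ mean $\frac12$. Taking $\mu_1=0$ shows that $T-N_0\le2R$. At $\mu_1=\frac12-\delta$ and rates $\mathbf 1$, Lemma A.1 gives $T-\mathrm{APC}_1\ge1/(10\delta^2)$.

In both cases, raising $f_1$ increases the regret by at least $\delta\big(1/(10\delta^2)-2R\big)$, which is the stated bound. ∎

## B Supplemental Materials for Section 3

### B.1 Harm of $\mathrm{BB}_{\rm Wait}$: Proof of Theorem 3.1

**Step 1: Coupling.** Fix $\mathcal L$. Generate the whole trajectory of Alg from i.i.d. samples. This trajectory does not involve $f$. Using independent uniform variables, generate the following for each step $s$:

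- an infinite sequence of round types, with a draw from $p_s$ for each regular round;
- for each arm $i$, the geometric numbers of pulls between its successive observations in the step.

We obtain the geometric variables by inverting their distribution function, so they are non-increasing in $f_i$ (and infinite if $f_i=0$). For each $f$, this construction has the law of the algorithm's run.

Let $N_{s,i}$ be the number of pulls that arm $i$ needs to fill its request. Let $D_s\ge1$ be the length of step $s$, ignoring the horizon.

**Step 2: More feedback shortens every step.** Let $f\le\tilde f$. At the start of step $s$, the vector of outstanding pulls under $\tilde f$ is coordinatewise at most that under $f$. A regular round preserves this order.

In a catch-up round, the $f$-run serves its lowest positive coordinate $a$. In the $\tilde f$-run all lower coordinates are zero, so coordinate $a$ is either zero or is also served. The order is again preserved. Hence $D_s(\tilde f)\le D_s(f)$, and $S_t(f)\le S_t(\tilde f)\le t$.

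**Step 3: Optional sampling.** Let $\mathcal G_s$ be generated by all the uniform variables and by Alg's history through announcement $s$. Then $Z_s=\langle p_s,\mu\rangle$ is a $\mathcal G_s$-supermartingale. Each $S_t$ is a bounded stopping time, since $\{S_t\le s\}=\{D_1+\dots+D_s\ge t\}$. Therefore
$$\mathbb EZ_{S_t(\tilde f)}\le\mathbb EZ_{S_t(f)}.$$
Catch-up pulls lie in the support of $p_{S_t}$. So the expected loss in round $t$ differs from $\mathbb EZ_{S_t}$ by at most $\mathbb E[\gamma_{S_t}d_{S_t}]$. Summing over $t$ proves the harm bound.

**Step 4: FOC.** Let all $\gamma_s=0$, and raise only $f_i$. The pull sequence within a step is then the same in both runs. Let $C_s(\tau)$ count the observations of arm $i$ in its first $\tau$ rounds. Let $E_s$ be the time needed to fill the other arms' requests. Then $C_s(\tau)$ is non-decreasing in $f_i$, and $E_s$ does not depend on $f_i$.

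A completed step yields $\max\{m_{s,i},C_s(E_s)\}$ observations of arm $i$, and an unfinished step yields at most this many. For each step that the $f$-run enters, the $\tilde f$-run either completes it or spends at least as many rounds in it. It therefore makes at least as many observations of arm $i$ in every step. ∎

### B.2 Analysis of $\mathrm{BB}_{\rm Queue}$: Proof of Theorem 3.2

Fix an arm and write $f$ for its rate. At each pull its queue moves from $Q$ to $Q'=\max\{Q+A-X,0\}$, where $A\sim\mathrm{Bern}(c)$ and $X\sim\mathrm{Bern}(f)$. Set
$$\rho=\frac{c(1-f)}{f(1-c)}\le\frac14,\qquad\pi(q)=(1-\rho)\rho^q.$$
Then $f(1-c)\pi(q+1)=c(1-f)\pi(q)$.

**Step 1: A stationary queue accepts independently.** If $Q\sim\pi$, then
$$\Pr[Q'=q,\text{ accept}]=f\big[c\pi(q)+(1-c)\pi(q+1)\big]=c\pi(q).$$
For $q\ge1$,
$$\Pr[Q'=q,\text{ no accept}]=(1-f)\big[(1-c)\pi(q)+c\pi(q-1)\big]=(1-c)\pi(q).$$
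For $q=0$ the last event is $\{Q=A=0\}$, which has probability $(1-c)\pi(0)$. Thus $Q'\sim\pi$, independently of the acceptance bit. By induction, the acceptance bits are i.i.d. $\mathrm{Bern}(c)$. If all queues had independent stationary starting states, Alg would therefore run exactly as at rates $(c,\dots,c)$.

**Step 2: The empty start is forgotten.** Drive the real queue and a stationary copy with the same $A$ and $X$. The real queue is never longer than the copy, so they agree once the copy has been empty. If the copy is never empty in the first $u$ rounds, then $Q+\sum(A-X)\ge1$. Here $Q\sim\pi$, and the sum is over the arm's pulls in those rounds.

We have $\mathbb E2^Q\le3/2$ and $\mathbb E2^{A-X}=(1+c)(1-f/2)\le1-c$. The arm is pulled with probability $1/K$ in each round. By Markov's inequality, the event has probability at most $\frac34(1-c/K)^u\le e^{-cu/K}$. A union bound over the arms finishes the proof. ∎

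## C Supplemental Materials for Section 4

### C.1 Proofs of Theorem 4.1 and Corollary 4.2

Let $R>0$ bound the regret over all Bernoulli instances and all permutations of $f$. We may assume $R\le T/64$. Set $\delta=8R/T$.

**Step 1: The term $\sqrt{TH}$.** Give an arm of largest rate mean $\frac12-\delta$, and all other arms mean $\frac12$. The other arms contribute at least $H/2$ to $H$. Lemma A.1 gives $R\ge H/(20\delta)$, so $\sqrt{TH}\le13R$.

**Step 2: Choosing the threshold.** Let
$$\theta=\frac K{20\delta^2T}=\frac{KT}{1280R^2},\qquad J=\{i:f_i<\theta\}.$$
Then $\sqrt{TK/\theta}\le36R$, and every $i\in J$ satisfies
$$\frac1{10f_i\delta^2}>\frac{2T}K.\tag{2}$$
If $J=[K]$, the instance of Step 1 would have more than $2T(K-1)/K\ge T$ pulls. So $J\ne[K]$, and in particular $\theta\le1$.

**Step 3: Comparing with no feedback.** At rates $\mathbf 0$, the pull counts do not depend on the losses. Permute $f$ so that $J$ consists of the arms with the smallest such counts. These counts sum to at most $T|J|/K$.

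Give the arms in $J$ mean $\frac12$ and the others mean $\frac12-\delta$. By Lemma A.1 and (2),
$$h\ge\delta\sum_{i\in J}\Big(\frac1{10f_i\delta^2}-\frac TK\Big)\ge\frac{H_\theta}{20\delta}=\frac{TH_\theta}{160R}.\tag{3}$$
This is trivial if $J$ is empty. Altogether, $\Phi_h(f)\le(13+36+160)R$. Lemma A.1 compares instances with equal rates, so the argument also applies when the rates are known. ∎

**Proof of Corollary 4.2.** Let $\varphi=8192C^2/T\le1/K$ and $f=(\varphi,1,\dots,1)$. Then $H\le2/\varphi$, so we may take $R=T/64$ above. This gives $\theta=3.2K/T>\varphi$. By (3), $h\ge0.4/\varphi=T/(20480C^2)$. ∎

**Remark.** For $h=0$, the lower bound does not need the comparison with no feedback. Suppose only that raising any permutation $f'$ of $f$ to $\mathbf 1$ never hurts. Start from the instance with all means $\frac12$, and perturb $\mu_i$ in both directions. By continuity, $\mathrm{APC}_i$ on the tied instance is the same at $f'$ and at $\mathbf 1$.

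Choose $i$ for which this count is at most $T/K$, and take $f'_i=f_{\min}$. For $R\le T/64$, the proof of Lemma A.1 applies to the tied instance with distance $3/8$ in place of $3/4$. It gives $f_{\min}T/K\ge1/(40\delta^2)$, that is, $R^2\ge TK/(2560f_{\min})$.

### C.2 Analysis of $\mathrm{BB}_{\rm Wait}$(Reset-AAE): Proof of Theorem 4.3

**Step 1: The rule is expedient.** Condition on the history through announcement $s$. Take $i,j\in A_s$ with $\mu_i\le\mu_j$, and let $x_i,x_j$ be their binomial loss counts in step $s$. For $a<b$, the outcome $(x_i,x_j)=(a,b)$ is at least as likely as $(b,a)$, because $\mu_j(1-\mu_i)\ge\mu_i(1-\mu_j)$.

With the other counts fixed, $p_{s+1}(i)-p_{s+1}(j)$ changes sign when $x_i$ and $x_j$ are swapped. It is nonnegative when $x_i<x_j$. Hence $\mathbb Ep_{s+1}(i)\ge\mathbb Ep_{s+1}(j)$. Since $p_s$ is uniform on $A_s$, Chebyshev's sum inequality gives $\mathbb E\langle p_{s+1},\mu\rangle\le\langle p_s,\mu\rangle$.

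**Step 2: Gaps of surviving arms.** Call step $s$ *bad* if some active arm's empirical mean is wrong by more than $2^{-s-1}$. By Hoeffding's inequality, this has probability at most $2Ke^{-\lambda_s}\le4^s/T$. Let $B$ be the first bad step, possibly infinite.

In each step $s<B$, an optimal arm survives and all survivors have gap at most $2\cdot2^{-s}$. Thus
$$\text{every arm in }A_s\text{ has gap at most }4\cdot2^{-\min\{s,B\}}.\tag{4}$$

**Step 3: Harm.** By (4), $\gamma_sd_s\le\frac h{10T}2^{\max\{s-B,0\}}$. If $s=S_t>B$, then step $s-1$ was completed within the horizon. Since $m_{s-1}\ge4^{s-1}$, we get $2^B\le2^{s-1}\le\sqrt T$. Therefore
$$\mathbb E\,2^{\max\{S_t-B,0\}}\le1+\sum_{b:\,2^b\le\sqrt T}\frac{4^b}T\cdot\frac{2\sqrt T}{2^b}\le5.$$
Theorem 3.1 bounds the harm by $2\cdot T\cdot\frac h{10T}\cdot5=h$.

**Step 4: Length of a step.** Use the construction of Appendix B.1 and condition on $A_s$. Let $D'$ be the first round by which every active arm with $f_i\ge\theta$ has been drawn in $N_{s,i}$ regular rounds. For one such arm, this time has the law of the time to $m_s$ successes, with success probability $(1-\gamma_s)f_i/|A_s|\ge\theta/(2K)$. Markov's inequality, applied to $2^{-\text{successes}}$, gives
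$$\Pr[D'>\tau]\le K2^{m_s}e^{-\tau\theta/(4K)}.$$
Since $m_s\ge\ln K$, it follows that $\mathbb ED'=O(Km_s/\theta)$.

After round $D'$, every catch-up round serves an arm with $f_i<\theta$. These arms need at most $m_sH_\theta$ pulls in expectation. The later round types are independent of these needs, so the expected remaining time is at most $m_sH_\theta/\gamma_s$. Using $m_s\le3\cdot4^s\lambda_s$ and $1/\gamma_s\le2+40T2^{-s}/h$, we obtain
$$\mathbb ED_s=O\Big(4^s\lambda_sM+2^s\lambda_s\frac{TH_\theta}h\Big).\tag{5}$$

**Step 5: Regret.** The bound is trivial if $T<4M\ln M$. Otherwise, let $s^*\ge1$ be the largest integer with $4^{s^*}\le T/(M\ln M)$. By (4), the regret is at most
$$\sum_{s\le s^*}4\cdot2^{-s}\,\mathbb ED_s+\sum_{b\le s^*}\frac{4^b}T\cdot4\cdot2^{-b}T+2\cdot2^{-s^*}T.$$
The last two terms are $O(\sqrt{TM\ln M})$.

For the first term, note that $\lambda_{s^*}=O(\ln M)$ and $\lambda_s\le\lambda_{s^*}+(s^*-s)\ln4$. Hence $\sum_{s\le s^*}2^s\lambda_s=O(2^{s^*}\ln M)$. Also $\sum_{s\le s^*}\lambda_s=O(\ln^2(KT))$. Substituting (5) gives the stated bound.

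The comparison with $\Phi_h$ follows from $\sqrt{TM}\le\sqrt{TK/\theta}+\sqrt{TH}$, since either $\ln M\le\ln T$ or $\sqrt{TM}\ge T$. ∎

### C.3 Proof of Theorem 4.4

We average over random signs, as in lower bounds for prediction without loss (Even-Dar et al., 2008; Kapralov and Panigrahy, 2011). Let $h\le T$ be the harm.

At rates $\mathbf 0$, some arm $i$ is pulled at most $T/2$ times in expectation, whatever the losses. For $x\in\{\pm1\}^T$, give this arm loss $(1-x_t)/2$ in round $t$, and give all other arms loss $\frac12$. Let
$$g(x)=h+(\text{expected loss at rates }\mathbf 0)-(\text{expected loss at rates }f).$$
Then $0\le g\le2T$. For uniform $x$, both expected losses average to $T/2$, so $\mathbb Eg=h$.

Now let the $x_t$ be independent with mean $a=8R/T\le1$. The average loss at rates $\mathbf 0$ is at least $T/2-2R$. The average loss at rates $f$ is at most $T/2-4R+R$. Writing $\mathbb E$ for the uniform average, Hölder's inequality gives
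$$R\le\mathbb E\Big[g\prod_t(1+ax_t)\Big]\le\big(\mathbb Eg^{4/3}\big)^{3/4}(1+6a^2+a^4)^{T/4}\le\big((2T)^{1/3}h\big)^{3/4}e^{112R^2/T}.$$
Raise both sides to the power $4/3$ and use $R\ge\sqrt T$. ∎

### C.4 Analysis of Tower: Proof of Theorem 4.5

Fix the loss sequence and let $\xi=KTe^{-\Lambda}$. Note that $\Lambda\ge4$. For $1\le n\le n_{\max}$, we have $r_n\le c_n\le\frac43r_n$ and $4^{-n}T\le u_n\le2\cdot4^{-n}T$.

The *ideal tower of height $n$* is Phase 3 with every pull accepted independently with probability $c_n$. In this process, define
$$y^k_{j,t}=\langle\sigma^k_j,\ell_t\rangle\ \text{ in round }t,\qquad L_{k,j}=\mathbb E\sum_{t\le T}y^k_{j,t}.$$

**Lemma C.1.** *The value $L_{k,j}$ is the same for all heights $n\ge k$. For $k\ge1$ and all $j,b$,*
$$L_{k,j}\le L_{k-1,j}+2^{-k}\xi\qquad\text{and}\qquad L_{k,j}\le L_{k-1,b}+12\cdot2^{-k}T.$$

*Proof.* Level $k$ is updated only in rounds $t>2u_k$, and these all belong to Phase 3 because $u_k\ge u_n$. Given the past, it is updated in such a round with $z=\ell_{i,t}e_j$, through a pull of arm $i$, with probability
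$$\frac{r_{k-1}}{c_n}\cdot\frac1K\cdot\sigma^{k-1}_j(i)\cdot c_n=\frac{r_{k-1}}K\,\sigma^{k-1}_j(i).$$
These events are mutually exclusive over all $k,j,i$. So the weights on levels $1,\dots,k$ form a Markov chain whose transitions do not involve $n$. This proves the first claim.

Fix $k$ and $j$. Set $\beta=2^{-k}$ and $\kappa=r_{k-1}/K$, so that $\beta\kappa=2^{k-2}\Lambda/T$. All sums below are over $t>2u_k$. Let $z_t$ be the vector used to update level $k$ in round $t$, or zero if there is no update. Let $q_t$ be the value of $q^k_j$ in that round. Given the past,
$$\mathbb Ez_{t,b}=\kappa y^{k-1}_{b,t},\qquad\mathbb E\langle q_t,z_t\rangle=\kappa y^k_{j,t},\qquad\mathbb E(z_{t,j}-z_{t,b})^2\le2\kappa.$$

The total weight $\sum_bW^k_j(b)$ starts below $1+Ke^{-\Lambda}$. In round $t$ it is multiplied by $1+\beta(z_{t,j}-\langle q_t,z_t\rangle)$. Hence, for every $b$, the final weights satisfy
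$$\ln W^k_j(b)\le Ke^{-\Lambda}+\beta\sum_t\big(z_{t,j}-\langle q_t,z_t\rangle\big).\tag{6}$$

For $b=j$, the left side is zero. Since $y^k_{j,t}=y^{k-1}_{j,t}$ for $t\le2u_k$, taking expectations gives
$$L_{k,j}-L_{k-1,j}\le\frac{Ke^{-\Lambda}}{\beta\kappa}\le2^{-k}\xi.$$

For general $b$, use $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$. The left side of (6) is at least
$$-\Lambda+\beta\sum_t(z_{t,j}-z_{t,b})-\beta^2\sum_t(z_{t,j}-z_{t,b})^2.$$
Taking expectations gives
$$\mathbb E\sum_t\big(y^k_{j,t}-y^{k-1}_{b,t}\big)\le\frac{2\Lambda}{\beta\kappa}+2\beta T=10\cdot2^{-k}T.$$
The first $2u_k$ rounds add at most $4\cdot4^{-k}T\le2\cdot2^{-k}T$. ∎

Let $\bar L_k=\frac1K\sum_jL_{k,j}$ and $V_n=\sum_{k\le n}\frac{r_k}{c_n}\bar L_k$. Let $L^*=\min_jL_{0,j}$ be the loss of the best arm.

**Lemma C.2.** *For $0\le n\le n'\le n_{\max}$, we have $V_{n'}\le V_n+\xi$ and $V_n\le L^*+\xi+24\cdot2^{-n}T$.*

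*Proof.* By Lemma C.1, $\bar L_{k'}\le\bar L_k+\xi$ whenever $k'\ge k$. So $\bar L_{k'}\le V_n+\xi$ for all $k'>n$. The first claim follows because $V_{n'}$ is a convex combination of $V_n$ and these values.

Next, apply both inequalities of Lemma C.1, with $b$ the best arm. This gives $\bar L_k\le L^*+\xi+12\cdot2^{-k}T$, which also holds trivially for $k=0$. Since $r_k/c_n\le4^{k-n}$ and $\sum_{k\le n}4^{k-n}2^{-k}\le2^{1-n}$, the second claim follows. ∎

We now return to the real algorithm. Let $n(f)$ be its random height.

**Step 1: The height is monotone.** Use the same uniform pull sequence for $f\le\tilde f$. Couple the feedback so that every observation under $f$ also occurs under $\tilde f$. Every test that would pass under $f$ then passes under $\tilde f$, so $n(f)\le n(\tilde f)$.

**Step 2: The height is rarely too large.** Suppose $f_{\min}<4c_n$. At test $n$, the feedback count $Y$ of an arm of smallest rate is binomial with mean at most $4c_nu_n/K\le32\Lambda/3$. Markov's inequality for $e^Y$ gives
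$$\Pr[Y\ge20\Lambda]\le e^{(e-1)32\Lambda/3-20\Lambda}\le e^{-\Lambda}.$$
So, except with probability $Te^{-\Lambda}$, either $n(f)=0$ or $4c_{n(f)}\le f_{\min}$.

**Step 3: Comparison with the ideal tower.** The expected loss is $\mathbb E\sum_t\langle P_t,\ell_t\rangle$, where $P_t$ is the law of $i_t$ given the past. On the event $n(f)=n$,
$$P_t=\sum_{k\le n}\frac{r_k}{c_n}\cdot\frac1K\sum_j\sigma^k_j$$
in every round. Indeed, both sides are uniform when $t\le2u_n$ or $n=0$.

For $n\ge1$, this event is determined by the first $u_n$ rounds, and the queues start afterwards. If $4c_n\le f_{\min}$, Theorem 3.2 therefore applies conditionally, with error $Ke^{-c_nu_n/K}\le Ke^{-\Lambda}$. The sum $\sum_t\langle P_t,\ell_t\rangle$ lies in $[0,T]$ and has mean $V_n$ in the ideal tower. Together with Step 2, this gives
$$\Big|\mathbb E\sum_t\ell_{i_t,t}-\mathbb EV_{n(f)}\Big|\le(T+K)Te^{-\Lambda}.\tag{7}$$

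**Step 4: Harm.** By Step 1, Lemma C.2 and (7), the harm is at most
$$\xi+2(T+K)Te^{-\Lambda}\le5KT^2e^{-\Lambda}\le h.$$

**Step 5: Regret.** If $f_{\min}<40r_1$, then $\sqrt{TK\Lambda/f_{\min}}\ge T/13$ and the bound is trivial. Otherwise, let $\nu\ge1$ be the largest integer with $40r_\nu\le f_{\min}$. Then $c_\nu\le1$, so $\nu\le n_{\max}$.

At test $\nu$, each arm's feedback count has mean at least $40\Lambda$. By the Chernoff bound, $n(f)\ge\nu$ except with probability $Ke^{-5\Lambda}$. Lemma C.2 and (7) then bound the regret by $24\cdot2^{-\nu}T+1$. Finally, the maximality of $\nu$ gives $2^{-\nu}T\le\sqrt{160\,TK\Lambda/f_{\min}}$. ∎

### C.5 Proof of Corollary 4.6

Let $w$ be the baseline and let $K'=\lceil1/\alpha\rceil\ge K$. If $K'>K$, add $K'-K$ virtual arms. Each of them plays an arm drawn from the distribution $(K'w-\mathbf 1)/(K'-K)$. The uniform distribution over all $K'$ arms then plays exactly $w$.

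Make these draws in advance, so that the enlarged loss sequence is oblivious, and run Tower$(1)$ on it. At rates $\mathbf 0$, Tower plays uniformly throughout. By Theorem 4.5, its expected loss at rates $\mathbf 1$ therefore exceeds that of $w$ by at most $1$. The same theorem bounds its regret to every original arm by $O(\sqrt{TK'\ln(K'T)})$. ∎
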